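# Almost-Linear Iteration Complexity of Restarted PDHG on Sparse and Non-Gaussian Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restarted primal-dual hybrid gradient method (rPDHG) is designed for large sparse linear programs, but its probabilistic analysis has been confined to dense matrices. Consider Todd's planted model with $n$ variables and $m$ constraints, where $m/n$ is bounded away from 0 and 1. Xiong proved that, with probability about $1-\delta$, rPDHG finds the optimal basis in $\widetilde O(n^3/\delta)$ iterations for sub-Gaussian matrices and $\widetilde O(n^{2.5}/\delta)$ for Gaussian ones, and conjectured the bound $\widetilde O(n^{1.5}/\delta)$. We obtain the exponent 1, for a much wider class of matrices, under two further assumptions. Each planted component lies below a small $t$ with probability of order $t$, as a folded Gaussian does. The restart test carries one of two simple safeguards, one of which is already used in PDLP. With the other safeguard, the bound is $\widetilde O(n/\delta)$ for centered i.i.d. entries with a finite fourth moment. With either, it is $n^{1+o(1)}$ with high probability for sparse matrices with centered sub-Gaussian weights and density $p\gg(\ln n)/n$. A nonzero mean costs a factor $\sqrt{np}$. In particular, for random 0/1 matrices with $\ln n\ll np\le n^{o(1)}$, rPDHG finds the optimal basis and reaches any inverse-polynomial accuracy in $n^{2+o(1)}$ arithmetic operations. The proof establishes quadratic growth around the optimum, with McMullen's Upper Bound Theorem taking the place of distributional symmetry.

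**MSC2020 subject classification:** Primary: 90C05; Secondary: 90C60, 60B20.

## 1. Introduction

The restarted primal-dual hybrid gradient method (rPDHG) underlies PDLP and related first-order solvers for linear programming (LP) [2, 3]. An iteration costs two matrix-vector products. This makes the method attractive when the constraint matrix is large and sparse, provided that the number of iterations is moderate. Worst-case bounds do not guarantee this, because they involve condition measures that can be exponentially large.

Xiong [21] gave the first probabilistic explanation of the method's performance. In the planted model of Todd [19], with a dense centered sub-Gaussian matrix, the iteration count is polynomial with high probability. The analysis has two stages. Stage I ends when the iterates settle on the optimal basis, and Stage II is local linear convergence. When $m$ and $n-m$ are of order $n$, the Stage-II bound is linear in $n$, whereas the Stage-I bound has exponent 3, or 2.5 for Gaussian matrices. Experiments led Xiong to conjecture the exponent 1.5 [21, Section 6.2]. Heavy-tailed and structured inputs were left open.

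Two questions remain.

> **Q1.** Is finding the optimal basis really more expensive than converging once it has been found?
>
> **Q2.** Does the answer extend to sparse matrices, whose entries may be discrete, asymmetric or nonnegative?

The second question matters because, on a dense instance, even $n$ iterations cost as much as Gaussian elimination. The advantage of avoiding factorizations appears on sparse instances.

Under the assumptions summarized in Table 1, we show that the entire run obeys the Stage-II bound of [21] up to lower-order factors. This holds from dense matrices down to the order of density at which the planted basis becomes singular.

The reason is geometric. Existing bounds combine the slope of the flattest edge at the optimal vertex with the size of the whole solution. But a flat edge is usually short, since it soon drives some small basic variable to zero. We show that this blocking occurs at every scale, so that the objective grows quadratically around the optimum with a constant of order about $1/n$.

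Blocking requires every nearly flat direction to have many substantially negative coordinates. For Gaussian matrices one expects this by symmetry. For general matrices we deduce it from the Upper Bound Theorem: a polytope has exponentially fewer vertices than candidate bases.

### 1.1. Outline and contributions

We study the primal-dual pair
$$
\min\{c^\top x:\ Ax=b,\ x\ge0\},\qquad \max\{b^\top y:\ A^\top y+s=c,\ s\ge0\},\tag{1.1}
$$
where $A\in\mathbb R^{m\times n}$. Section 2 specifies rPDHG. Section 3 presents the model and the main result, Theorem 3.1, whose consequences appear in Table 1.

**Table 1.** High-probability iteration bounds.

| Entries of $A$ | Optimal basis [21] | Optimal basis and accuracy $\varepsilon$ (this paper) |
|---|---|---|
| Gaussian | $\widetilde O(n^{2.5}/\delta)$ | $\widetilde O(n/\delta)\ln(e/\varepsilon)$ |
| Centered sub-Gaussian | $\widetilde O(n^{3}/\delta)$ | $\widetilde O(n/\delta)\ln(e/\varepsilon)$ |
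| Centered, finite fourth moment | not covered | $\widetilde O(n/\delta)\ln(e/\varepsilon)$ |
| Sparse centered sub-Gaussian, $np\gg\ln n$ | not covered | $n^{1+o(1)}\ln(e/\varepsilon)$ |
| Sparse 0/1, $\ln n\ll np\le n^{o(1)}$ | not covered | $n^{1+o(1)}\ln(e/\varepsilon)$ |

*Note.* The ratio $m/n$ is bounded away from 0 and 1. The last column assumes condition (A3) on the planted solution and restart Rule F. Its success probability is $1-\delta-o(1)$ in the first three rows and $1-o(1)$ in the last two. Rule L, taken from PDLP, loses a further factor $n^{o(1)}$ when $\delta$ and $\varepsilon$ are at least inverse-polynomial in $n$.

Section 3 also states a quadratic growth theorem for an arbitrary fixed matrix, Theorem 3.3. Section 4 proves it, and Section 5 proves Theorem 3.1. Appendix A analyzes the restarts, and Appendix B verifies the examples.

### 1.2. Related work

The closest work is [21], whose model and step sizes we adopt. It rests on the closed-form bound of [22], and the edge ratios in our Section 4 are the ones appearing in that bound. Deterministic analyses of PDHG use Hoffman constants [3], local sharpness [12] or level-set geometry [23]. Liu, Lu and Ge [11] prove finite identification without nondegeneracy, with an instance-dependent identification time. Fercoq [8] analyzes restarts under a quadratic error bound.

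Our growth argument is an application of Mendelson's small-ball method [15]. The random matrix estimates use ideas of Rudelson and Vershynin, namely invertibility via distance [17] and no-gaps delocalization [18]. The multiscale treatment of nearly sparse vectors and the folding of rows to remove a mean follow Basak and Rudelson [4]. Sharper singular value estimates for sparse matrices appear in [4, 7, 9]. We also need control of signs, which singular values do not provide.

Classical average-case analyses obtain such control by assuming sign invariance, as in [1]. The use of the Upper Bound Theorem to bound probabilities for arbitrary distributions is related to the work of Wagner and Welzl [20].

General LPs can be solved in roughly matrix multiplication time [6]. Our almost quadratic operation count is a different kind of statement: it concerns a specific practical method, random instances and exact arithmetic.

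### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_m(A)$ for the smallest singular value of $A$. The submatrix $A_S$ consists of the columns indexed by $S$. We put $t^\pm=\max\{\pm t,0\}$ and $a\wedge b=\min\{a,b\}$. The all-ones vector is $\mathbf 1$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The letter $C$ denotes a constant that may change from line to line and depends only on the parameters $\alpha,L,\beta_0$ introduced below. The notation $\widetilde O$ hides factors polylogarithmic in $n/\delta$.

## 2. Restarted PDHG for Linear Programming

Let $\mathcal L(x,y)=c^\top x+b^\top y-y^\top Ax$ on $Z=\mathbb R^n_+\times\mathbb R^m$. One PDHG step maps $z=(x,y)$ to
$$
x'=\big(x-\tau(c-A^\top y)\big)^+,\qquad y'=y+\sigma\big(b-A(2x'-x)\big).
$$
As in [21], we take
$$
\lambda=\sigma_m(A),\quad \bar\lambda=\|A\|,\quad \kappa=\bar\lambda/\lambda,\quad \tau=\frac1{2\kappa},\quad \sigma=\frac1{2\lambda\bar\lambda}.
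$$
The proofs use only $0<\lambda\le\sigma_m(A)$ and $\bar\lambda\ge\|A\|$. The a priori estimates (5.5) can therefore be substituted, so no singular value needs to be computed.

Put $\|z\|_\lambda^2=\|x\|^2+\lambda^2\|y\|^2$. The normalized duality gap of [3] is
$$
\rho(z;r)=\frac1r\max\big\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y):\ \hat z\in Z,\ \|\hat z-z\|_\lambda\le r\big\},
$$
with its limiting value at $r=0$. Given $Ax$ and $A^\top y$, it is computable in linear time [3].

The method starts at $z^{0,0}=0$. Outer loop $\ell$ generates PDHG iterates $z^{\ell,1},z^{\ell,2},\dots$ from $z^{\ell,0}$, together with the averages $\bar z^{\ell,k}=\frac1k\sum_{i=1}^kz^{\ell,i}$. When the loop ends, its last average becomes $z^{\ell+1,0}$. Loop 0 has one step. Write
$$
\rho_{\ell,k}=\rho\big(\bar z^{\ell,k};\|\bar z^{\ell,k}-z^{\ell,0}\|_\lambda\big),
$$
and let $\rho_{\ell+1}$ be its value at the end of loop $\ell$. Let $t_\ell$ be the number of steps taken before loop $\ell$.

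The test used in [3, 21] ends loop $\ell\ge1$ as soon as $\rho_{\ell,k}\le\rho_\ell/e$. If $\rho_\ell$ happens to be extremely small, this test can produce a very long loop. We consider two safeguards against this.

- **Rule L (long loop).** End the loop as soon as $\rho_{\ell,k}\le\rho_\ell/e$ or $k\ge t_\ell$. The second condition is the long-inner-loop test of PDLP, with the parameter value used in [2, Section 3.2].
- **Rule F (floor).** Fix $\beta_0\in(0,1/e]$. End the loop as soon as $\rho_{\ell,k}\le\bar\rho_\ell/e$, where $\bar\rho_1=\rho_1$ and $\bar\rho_{\ell+1}=\max\{\rho_{\ell+1},\beta_0\bar\rho_\ell\}$.

Rule F agrees with the original test on every run in which no single loop reduces the gap by more than the factor $1/\beta_0$.

## 3. High-Probability Computational Guarantees of rPDHG

### 3.1. Probabilistic linear programming model

Let $\Theta=\{1,\dots,m\}$, let $\bar\Theta$ be its complement, and write $A=(B,N)$ accordingly. For $u\in\mathbb R^n_+$, the *planted instance* has
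$$
x^\star=(u_\Theta,0),\qquad s^\star=(0,u_{\bar\Theta}),\qquad b=Ax^\star .
$$
Its objective vector $c$ is the orthogonal projection of $s^\star$ onto $\operatorname{Null}(A)$, as in [21]. If $B$ is invertible and $u>0$, then (1.1) has a unique solution $(x^\star,y^\star,s^\star)$.

**Definition 3.1 (Probabilistic model).** Fix $\alpha\in(0,1/2]$ and $L\ge1$, and let $p\in(0,1]$. The matrix $A$ and the vector $u$ are independent and satisfy the following conditions.

- **(A1)** $\alpha n\le m\le(1-\alpha)n$.
- **(A2)** The entries of $A$ are i.i.d. with mean $\mu p$, where $|\mu|\le L$, and $\Pr[|A_{11}-t|\le\alpha]\le1-\alpha p$ for every $t\in\mathbb R$.
- **(A3)** The components of $u$ are independent and nonnegative, $\mathrm E\exp(u_i^2/L^2)\le2$, and $\alpha t\le\Pr[u_i\le t]\le t$ for $t\in[0,1]$.

We put $\pi=\Pr\big[\|A-\mathrm EA\|>L\sqrt{np}\,\big]$.

The parameter $p$ plays the role of the density, and the law of the entries may depend on $n$. Condition (A2) requires neither symmetry nor continuity. The tails of the entries affect our results only through $\pi$. For suitable $\alpha$ and $L$, condition (A3) holds for the folded Gaussian law and for the uniform law on $[0,1]$.

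### 3.2. Guarantees for random constraint matrices

For $\varepsilon\in(0,1]$, let $T(\varepsilon)$ be the first step from which every PDHG iterate satisfies
$$
\operatorname{supp}(x)=\Theta\qquad\text{and}\qquad\|(x,c-A^\top y)-(x^\star,s^\star)\|\le\varepsilon .
$$
Thus $T(\varepsilon)$ counts both stages, and Stage I lasts at most $T(1)$ steps.

**Theorem 3.1.** *Consider the model of Definition 3.1, and put $\omega=np/\ln n$. There is a constant $C$ such that the following holds whenever $\omega\ge C$. For $\delta\in(0,1]$, let*
$$
H=\big(1+|\mu|\sqrt{np}\big)\cdot n^{1+C/\ln\omega}\cdot\frac{\ln^2(e/\delta)}{\delta}.
$$
*With probability at least $1-\delta-C/\sqrt{np}-\pi$, the optimal solution is unique and, for all $\varepsilon\in(0,1]$,*
$$
T(\varepsilon)\le H\ln\frac n{\delta\varepsilon}\quad\text{under Rule F},\qquad
T(\varepsilon)\le H\exp\Big(C\sqrt{\ln\tfrac n{\delta\varepsilon}}\Big)\quad\text{under Rule L}.
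$$

The factor $n^{C/\ln\omega}$ is bounded when $np$ is at least a fixed positive power of $n$. It is $n^{o(1)}$ whenever $np\gg\ln n$.

**Corollary 3.2.** *Assume (A1) and (A3), and use Rule F. Let $\xi$ have a fixed law, on which the constants may depend, and let $n$ be large.*

1. *(Dense matrices.) Let the entries be i.i.d. copies of $\xi$, with mean 0, variance 1 and a finite fourth moment. With probability at least $1-\delta-o(1)$,*
$$
T(\varepsilon)\le C\,\frac n\delta\,\ln^2\frac e\delta\,\ln\frac n{\delta\varepsilon}.
$$
*If $\xi$ is sub-Gaussian, the term $o(1)$ can be taken to be $e^{-n/C}$.*

2. *(Sparse matrices.) Let the entries be i.i.d. copies of $\chi\xi$. Here $\chi$ is Bernoulli with mean $p\le1/2$, and $\xi$ is independent of $\chi$, sub-Gaussian and not almost surely zero. If $np\gg\ln n$, then with probability $1-o(1)$,*
$$
T(\varepsilon)\le\big(1+|\mathrm E\xi|\sqrt{np}\big)\,n^{1+o(1)}\ln(e/\varepsilon).
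$$

3. *(Total work.) If, in part 2, also $np\le n^{o(1)}$, then with probability $1-o(1)$ these steps take $n^{2+o(1)}\ln(e/\varepsilon)$ arithmetic operations and store $n^{1+o(1)}$ numbers. This includes 0/1 matrices.*

*Under Rule L, the same bounds hold up to a factor $n^{o(1)}$ when $\delta,\varepsilon\ge n^{-O(1)}$.*

Part 1 covers the Gaussian and Rademacher families in the experiments of [21, Section 6.2]. Its bound is smaller than the conjectured one by a factor $\sqrt n$. The constants are not optimized, so it does not predict the slopes observed at moderate $n$. The density requirement of Theorem 3.1 is optimal up to a constant: in part 2, if $np\le\ln n$, then $B$ has a zero column with probability tending to one.

The results have limits. Xiong's theorems allow all $m<n$, do not need the lower bound in (A3), and apply to the restart test without a safeguard. We do not prove the conjecture in that generality. Nor do we prove a lower bound on $T(\varepsilon)$ or a bound on its expectation.

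### 3.3. Quadratic growth for a fixed constraint matrix

We treat the two problems in (1.1) together. A *side* is one of the triples
$$
(V,I,J)=(\operatorname{Null}(A),\Theta,\bar\Theta)\quad\text{(primal)},\qquad (V,I,J)=(\operatorname{Im}(A^\top),\bar\Theta,\Theta)\quad\text{(dual)}.
$$
Call $v\in\mathbb R^n$ *admissible* if $v_I\ge-u_I$ and $v_J\ge0$. This means $x^\star+v\ge0$ on the primal side and $s^\star+v\ge0$ on the dual side. Put $\operatorname{gap}(v)=u_J^\top v_J$.

**Definition 3.2.** A side has *growth constant* $K$ if every admissible $v$ with $\|v\|\le\sqrt n$ satisfies
$$
\|v\|\le\max\Big\{K\operatorname{dist}(v,V),\ \sqrt{K\operatorname{gap}(v)}\Big\}.\tag{3.1}
$$
Its *blocking constant* is the least $D\ge1$ such that
$$
\|v\|\le D\Big(\frac1{\sqrt n}\sum_{i\in I}v_i^-+\sqrt n\sum_{j\in J}(u_j\wedge1)|v_j|\Big)\qquad\text{for all }v\in V.\tag{3.2}
$$

Inequality (3.2) says that a direction of very small cost must substantially decrease the variables in $I$. The blocking constant depends only on $A$ and $u_J$, and it is finite when $B$ is invertible and $u>0$. We measure the size of the optimal tableau by
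$$
F=n+\|B^{-1}N\|_F,
$$
with $F=\infty$ if $B$ is singular.

**Theorem 3.3.** *Let $A$ be any matrix with $B$ invertible, and let $u$ satisfy (A3). Let $D$ be the larger of the two blocking constants. For every $\delta\in(0,1]$, with probability at least $1-\delta$, both sides have growth constant $CD^3F\ln(e/\delta)/\delta$.*

The next lemma, proved in Appendix A, turns growth into an iteration bound.

**Lemma 3.4.** *Suppose that $B$ is invertible, $u>0$, $\|u\|\le2L\sqrt n$, and both sides have growth constant $K\ge1$. For $\varepsilon\in(0,1]$, put*
$$
\Gamma=\ln\frac{e\,n\kappa K}{\varepsilon\wedge\min_iu_i}.
$$
*Then $T(\varepsilon)\le C\kappa K\Gamma$ under Rule F, and $T(\varepsilon)\le\kappa Ke^{C\sqrt\Gamma}$ under Rule L.*

## 4. Proof of Theorem 3.3

### 4.1. Helper lemmas

The first lemma combines Talagrand's concentration inequality, in the form given by Massart [13], with symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12].

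**Lemma 4.1.** *Let $\chi_i$, $i\in I$, be independent Bernoulli variables with means at most $\theta$. Let $\mathcal T$ be a compact subset of the unit ball of $\mathbb R^n$, and let $\psi:\mathbb R\to[0,a']$ be 1-Lipschitz with $\psi(0)=0$. Let $\zeta$ have entries $\pm\chi_i$ on $I$, with independent uniform signs, and zero entries elsewhere. For $x>0$, with probability at least $1-e^{-x}$,*
$$
\sup_{h\in\mathcal T}\Big|\sum_{i\in I}(\chi_i-\mathrm E\chi_i)\psi(h_i)\Big|\le C\Big(\mathrm E\sup_{h\in\mathcal T}|\zeta^\top h|+\sqrt{\theta x}+a'x\Big),
$$
*where $C$ is absolute.*

Fix a side. For $j\in J$, let $g_j$ be the unique vector of $V$ whose restriction to $J$ is the $j$th unit vector. These are the edge directions at the optimum. Their restrictions to $I$ are the columns of $-B^{-1}N$ on the primal side and the rows of $B^{-1}N$ on the dual side. The map $\Pi h=\sum_{j\in J}h_jg_j$ is the identity on $V$, and
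$$
\sum_{j\in J}\|g_j\|^2\le F^2,\qquad\|\mathrm{Id}-\Pi\|_F\le F.\tag{4.1}
$$
Arrange the ratios $\|g_j\|/u_j$ as $w_1\ge w_2\ge\cdots$, and put $W=\max_kkw_k$.

**Lemma 4.2.** *For all $t>0$, $\Pr[W\ge t\sqrt nF]\le6/t$.*

*Proof.* We may assume $t\ge6$. Let $\Sigma=\sum_j\|g_j\|$, so that $\Sigma\le\sqrt nF$. If $kw_k\ge t\Sigma$, then at least $k$ of the independent events $u_j\le k\|g_j\|/(t\Sigma)$ occur. Their probabilities sum to at most $k/t$. Hence this has probability at most $(k/t)^k/k!\le(e/t)^k$. Summing over $k\ge1$ gives the claim. ∎

### 4.2. The growth estimate

**Lemma 4.3.** *Fix a side and condition on $u_J>0$, so that its $D$ and $W$ are fixed. There is a constant $C_0$, depending only on $\alpha$, such that with probability at least $1-\delta$ over $u_I$ the side has growth constant*
$$
K=C_0D^3\big(F+W/\sqrt n\big)\ln(e/\delta).
$$

**Roadmap of the proof.** A violation of (3.1) gives a direction in a set that does not depend on $u_I$ (Step 1). Each direction in this set has many negative coordinates (Step 2). The set has small width (Step 3), so all its directions are blocked simultaneously by small components of $u_I$ (Step 4).

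*Proof.* Take $C_0\ge8$. Since $F\ge n$, we have $K\ge2F$ and $K\ge8Dn$.

**Step 1. Reduction to dyadic scales.** For $r\in\{\sqrt n,\sqrt n/2,\sqrt n/4,\dots\}$, define
$$
\mathcal T_r=\Big\{h:\ \|h\|=1,\ \operatorname{dist}(h,V)\le\frac1K,\ \sum_{j\in J}u_j|h_j|\le\frac rK\Big\}.
$$
Suppose that an admissible $v$ violates (3.1), and choose $r$ with $r/2<\|v\|\le r$. Then $h=v/\|v\|$ satisfies
$$
h\in\mathcal T_r\qquad\text{and}\qquad h_i^-\le2u_i/r\quad(i\in I).\tag{4.2}
$$

For any $h\in\mathcal T_r$, let $f$ be its component orthogonal to $V$. Then $\|f\|\le1/K$ and
$$
h=(\mathrm{Id}-\Pi)f+\sum_{j\in J}h_jg_j.\tag{4.3}
$$
Taking norms gives $1\le F/K+Wr/K$. Put $\nu=r\sqrt n/(16D^3)$. Whenever $\mathcal T_r$ is nonempty, it follows that
$$
\frac12\le\frac{Wr}K\le\frac{16\nu}{C_0\ln(e/\delta)}.\tag{4.4}
$$

**Step 2. Negative coordinates.** Apply (3.2) to $h-f\in V$. Using $\|f\|_1\le\sqrt n/K$ and $r\le\sqrt n$, we obtain
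$$
1-\frac1K\le D\Big(\frac1{\sqrt n}\sum_{i\in I}h_i^-+\frac1K+\frac{2n}K\Big).
$$
Hence $\sum_{i\in I}h_i^-\ge\sqrt n/(2D)$. Define
$$
a=\frac1{8D\sqrt n},\qquad a'=\frac{8D}{\sqrt n},\qquad\psi(t)=(t^--a)^+\wedge a'.
$$
Since $t^-\le\psi(t)+a+t^2/a'$, every $h\in\mathcal T_r$ satisfies
$$
\sum_{i\in I}\psi(h_i)\ge\frac{\sqrt n}{4D}.
$$

Let $\theta=ar/2\le1$, and let $\chi_i$ be the indicator of $u_i\le\theta$. By (A3), $\alpha\theta\le\mathrm E\chi_i\le\theta$. Note that $\theta\sqrt n/D=\sqrt{\theta\nu}$ and $a'\nu=8\sqrt{\theta\nu}$.

If $h$ satisfies (4.2) and $\chi_i=1$, then $h_i^-\le a$. Thus $\chi_i\psi(h_i)=0$ for every $i\in I$. A violation at scale $r$ therefore implies
$$
Z_r:=\sup_{h\in\mathcal T_r}\Big|\sum_{i\in I}(\chi_i-\mathrm E\chi_i)\psi(h_i)\Big|\ge\frac\alpha4\sqrt{\theta\nu}.\tag{4.5}
$$

**Step 3. Width of $\mathcal T_r$.** Let $k=\lceil Wr/K\rceil$. By (4.4), $k\le3Wr/K\le48\nu/C_0$. Let $P$ be the orthogonal projector onto the span of the $g_j$ with the $k$ largest ratios, or of all of them if $k\ge|J|$. Let $J'$ index the remaining $g_j$.

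Take $\zeta$ as in Lemma 4.1, and put $\zeta'=\zeta-P\zeta$. By (4.3), every $h\in\mathcal T_r$ satisfies
$$
|\zeta^\top h|\le\|P\zeta\|+\frac1K\|(\mathrm{Id}-\Pi)^\top\zeta'\|+\frac rK\Big(\sum_{j\in J'}\frac{(g_j^\top\zeta')^2}{u_j^2}\Big)^{1/2}.
$$
We have $\mathrm E\zeta\zeta^\top\preceq\theta\,\mathrm{Id}$ and $\sum_{i>k}w_i^2\le W^2/k$. With (4.1), this gives
$$
\mathrm E\sup_{h\in\mathcal T_r}|\zeta^\top h|\le\sqrt\theta\Big(\sqrt k+\frac FK+\frac{Wr}{K\sqrt k}\Big)\le3\sqrt{\theta k}\le21\sqrt{\theta\nu/C_0}.
$$

**Step 4. Union over scales.** Apply Lemma 4.1 with $x=\nu/\sqrt{C_0}$. Except with probability $e^{-x}$, we get $Z_r\le CC_0^{-1/4}\sqrt{\theta\nu}$, with $C$ absolute. For large $C_0$, this excludes (4.5).

If also $C_0\ge32^2$, then (4.4) gives $x\ge\ln(e/\delta)$ at every nonempty scale. The value of $x$ doubles from one scale to the next. The total failure probability is therefore at most $\sum_{q\ge0}(\delta/e)^{2^q}\le\delta$. ∎

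*Proof of Theorem 3.3.* On each side, apply Lemma 4.2 with $t=24/\delta$ and Lemma 4.3 with $\delta/4$ in place of $\delta$. A union bound completes the proof. ∎

## 5. Proof of Theorem 3.1

Put $\Delta=np$, and let $\mathcal E$ be the event $\|A-\mathrm EA\|\le L\sqrt\Delta$. We assume throughout that $\omega$, and hence $n$, exceeds a sufficiently large constant.

A statement *holds typically* if the probability that $\mathcal E$ occurs and the statement fails is at most $e^{-\Delta/C}$. Since $\Delta\ge C\ln n$, this property survives the union bounds over $O(n)$ statements used below. A *block* is a submatrix of $A$ or $A^\top$ with at least $\alpha n/2$ rows, whose index sets are chosen independently of $A$.

**Roadmap of the proof.** We must bound $\kappa$, $D$ and $F$. Section 5.1 shows that approximate null vectors of blocks have many large coordinates. Section 5.2 controls their signs. Section 5.3 bounds the three quantities and combines the estimates.

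### 5.1. Lemmas on sparse random matrices

Let $\operatorname{tail}_k(v)$ be the norm of $v$ after its $k$ largest coordinates in absolute value have been deleted. We will use the implication
$$
\operatorname{tail}_k(v)=1\quad\Longrightarrow\quad\sum_i\Big(v_i^2\wedge\frac1{k+1}\Big)\ge1.\tag{5.1}
$$
Indeed, either at least $k+1$ terms equal $1/(k+1)$, or at most $k$ terms are truncated.

For a block $X$, form $Y$ by grouping the rows into disjoint pairs and subtracting within each pair. Then $\|Yv\|\le\sqrt2\|Xv\|$ for all $v$, and $\|Y\|\le\sqrt2L\sqrt\Delta$ on $\mathcal E$.

**Lemma 5.1.** *Let $c_1=\alpha^4/960$. For a fixed $v$ with $\operatorname{tail}_k(v)=1$,*
$$
\Pr\big[\|Yv\|\le c_1\sqrt\Delta\big]\le\exp\big(-c_1\min\{(k+1)\Delta,\,n\}\big).
$$

*Proof.* A row $y$ of $Y$ has independent symmetric entries, and $\Pr[|y_i|>\alpha]\ge\alpha p$ by (A2). Put $w=\min\{k+1,1/p\}$ and
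$$
U=w\sum_i\mathbf 1_{\{|y_i|>\alpha\}}\Big(v_i^2\wedge\frac1{k+1}\Big).
$$
This is a sum of independent terms in $[0,1]$, and $\mathrm EU\ge\alpha pw$ by (5.1). Thus $\mathrm Ee^{-U}\le e^{-\alpha pw/2}$.

Given the absolute values $|y_i|$, the variable $y^\top v$ is a Rademacher sum. By the Paley–Zygmund inequality, $w(y^\top v)^2\ge\alpha^2U/2$ with conditional probability at least $1/12$. Concavity of $1-e^{-x}$ and the bound $pw\le1$ now give
$$
1-\mathrm Ee^{-w(y^\top v)^2}\ge\frac{\alpha^2}{24}\,\mathrm E(1-e^{-U})\ge\frac{\alpha^3pw}{96}.
$$
Since $Y$ has at least $\alpha n/5$ independent rows, $\mathrm Ee^{-w\|Yv\|^2}\le e^{-2c_1w\Delta}$. Markov's inequality yields $\Pr[\|Yv\|^2\le c_1\Delta]\le e^{-c_1w\Delta}$, which implies the claim. ∎

Let $\gamma=c_1/(12L)$, and let $c_2>0$ be a small constant chosen below. Define integers $0=k_0<k_1<\dots<k_{j_*}$ by
$$
k_{j_*}=\lfloor c_2n\rfloor,\qquad k_{j-1}=\lfloor k_j/(c_2\omega)\rfloor .
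$$
For large $\omega$, we have $2k_{j-1}\le k_j\le c_2\omega(k_{j-1}+1)$ and $j_*\le3\ln n/\ln\omega$. Put
$$
\Lambda=\gamma^{-j_*}\le n^{C/\ln\omega}.
$$
In any dimension at most $n$, define
$$
\mathcal G_j=\big\{v:\ \operatorname{tail}_{k_j}(v)=1,\ \operatorname{tail}_{k_i}(v)\le\gamma^{i-j}\text{ for all }i<j\big\},\qquad\mathcal G=\mathcal G_{j_*}.
$$
Vectors in $\mathcal G$ have norm at most $\Lambda$. A vector is *regular* if it is a positive multiple of a vector in $\mathcal G$.

We need a covering estimate. For $j\ge1$, let $\mathcal H_j$ consist of the vectors obtained from $\mathcal G_{j-1}\cup\mathcal G_j$ by keeping only the $k_j$ largest coordinates. For $1\le i\le j$, the coordinates with ranks in $(k_{i-1},k_i]$ form a $k_i$-sparse vector of norm at most $\gamma^{i-1-j}$. Such vectors can be approximated to within $\gamma2^{i-1-j}$ using at most
$$
(en/k_i)^{k_i}\big(3\gamma^{-1}(2/\gamma)^{j-i+1}\big)^{k_i}
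$$
points. Multiply these counts and use $k_i\le2^{i-j}k_j$. We find that $\mathcal H_j$ is covered by $\exp(C_1k_j\ln(en/k_j))$ balls of radius $\gamma$, where $C_1$ depends only on $\gamma$.

Choose $c_2$ so that $4C_1c_2\ln(e/c_2)\le c_1$. Since $k_j\le c_2n$ and $k_j\le c_2\omega(k_{j-1}+1)$, the covering number of $\mathcal H_j$ is at most
$$
\exp\Big(\frac{c_1}2\min\{(k_{j-1}+1)\Delta,\,n\}\Big).\tag{5.2}
$$

**Lemma 5.2.** *For a block $X$, it holds typically that every $v$ with $\|Xv\|<\sqrt\Delta\,\|v\|/\Lambda$ is regular.*

*Proof.* If $v\ne0$ is not regular, there is a first $j$ with $\operatorname{tail}_{k_j}(v)<\gamma\operatorname{tail}_{k_{j-1}}(v)$. After rescaling, $v$ belongs to
$$
\mathcal B_j=\{v\in\mathcal G_{j-1}:\ \operatorname{tail}_{k_j}(v)<\gamma\}.
$$
This set lies within distance $\gamma$ of $\mathcal H_j$. It therefore contains a $4\gamma$-net of size at most (5.2).

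By Lemma 5.1, except with probability $j_*e^{-c_1\Delta/2}$, all points $v'$ of all these nets satisfy $\|Yv'\|>c_1\sqrt\Delta$. On $\mathcal E$, every $v\in\mathcal B_j$ then satisfies
$$
\sqrt2\|Xv\|\ge(c_1-4\sqrt2\gamma L)\sqrt\Delta\ge\tfrac12c_1\sqrt\Delta .
$$
Hence $\|Xv\|\ge\gamma\sqrt\Delta$. Since $\|v\|\le\gamma^{1-j}$, we conclude that $\|Xv\|\ge\sqrt\Delta\,\|v\|/\Lambda$. ∎

Write $Q(\xi,r)=\sup_t\Pr[|\xi-t|\le r]$. Rogozin's inequality [16] states that, for independent $\xi_i$ and $0<r_i\le r$,
$$
Q\Big(\sum_i\xi_i,\,r\Big)\le Cr\Big(\sum_ir_i^2\big(1-Q(\xi_i,r_i)\big)\Big)^{-1/2}.
$$
Let $v\in\mathcal G$, and let $a$ have i.i.d. entries distributed as $A_{11}$. Apply the inequality to the terms $a_iv_i$ with $v_i\ne0$, taking $r_i=\alpha\big(|v_i|\wedge(k_{j_*}+1)^{-1/2}\big)$ and $r=t\sqrt p+(c_2n)^{-1/2}$. By (A2) and (5.1),
$$
\Pr\big[|a^\top v|\le t\sqrt p\,\big]\le C\big(t+\Delta^{-1/2}\big)\qquad(t\ge0).\tag{5.3}
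$$

The next lemma says that a regular vector with $s$ significant coordinates cannot nearly annihilate many more than $s$ rows.

**Lemma 5.3.** *For each constant $\phi\in(0,1)$ there is a constant $\eta\in(0,1)$ such that the following holds typically for a block $X$. Every $v\in\mathcal G$ satisfies*
$$
\#\{i:|(Xv)_i|\le\eta\sqrt p\}\le\#\{j:|v_j|>\eta/\sqrt n\}+\phi n.\tag{5.4}
$$
*Moreover, if $X$ has at least $3\phi n$ more rows than columns, its smallest singular value is at least $\eta\sqrt{\phi\Delta}/\Lambda$.*

*Proof.* In this proof $C$ does not depend on $\phi$ or $\eta$. Fix a set $S$ of size $s$, and consider those $v\in\mathcal G$ whose coordinates exceeding $\eta/\sqrt n$ in absolute value are exactly those in $S$. Outside $S$, such vectors have norm at most $\eta$.

By (5.2), $\mathcal G$ is covered by $e^n$ balls of radius 2. The restrictions $v_S$ are therefore covered by $e^n(5/\eta)^s$ balls of radius $\eta$. This partitions our vectors into cells of diameter at most $4\eta$. Split each cell into at most $4n+1$ parts, on each of which $\mathbf 1^\top v$ varies by at most $\eta/\sqrt n$. There are at most $C^n\eta^{-s}$ parts. Choose a representative $v'$ in each.

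On $\mathcal E$, a vector $v$ and its representative satisfy
$$
\|X(v-v')\|\le4L\eta\sqrt\Delta+L\eta\le5L\eta\sqrt\Delta .
$$
At most $\phi n/2$ coordinates of this difference exceed $8L\eta\sqrt{p/\phi}$ in absolute value. So if $v$ violates (5.4), at least $s+\phi n/2$ rows satisfy $|(Xv')_i|\le9L\eta\sqrt{p/\phi}$.

When $\Delta\ge\eta^{-2}$, (5.3) and the independence of the rows bound the probability of this event by $(C/\sqrt\phi)^n\eta^{s+\phi n/2}$. Summing over representatives and over $S$ gives $(C\eta^{\phi/2}/\sqrt\phi)^n$. This is at most $e^{-n}$ for small $\eta$.

For the last assertion, suppose that $\|Xv\|<\eta\sqrt{\phi\Delta}\,\|v\|/\Lambda$. By Lemma 5.2 we may rescale so that $v\in\mathcal G$. Then $\|Xv\|<\eta\sqrt{\phi\Delta}$, so fewer than $\phi n$ rows have $|(Xv)_i|>\eta\sqrt p$. This contradicts (5.4). ∎

### 5.2. Control of signs by the Upper Bound Theorem

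McMullen's Upper Bound Theorem [14] implies that a polytope of dimension $d$ with $d+f$ facets has at most $2\binom{f+\lfloor d/2\rfloor}{f}$ vertices. For a side $(V,I,J)$ and $E\subseteq\{1,\dots,n\}$, define the polytope
$$
P_E=\{v\in V:\ v_E\le0,\ v_{E^c}\ge0,\ \|v\|_1=1\}.
$$

**Lemma 5.4.** *There is $\phi_0>0$, depending only on $\alpha$, such that the following event has probability at most $e^{-n/C}$: the matrix $A$ has rank $m$, and for some $E$ with $|E|\le\phi_0n$, some vertex $v$ of $P_E$ satisfies $|\operatorname{supp}(v)\,\triangle\,I|\le\phi_0n$.*

*Proof.* Fix $A$ of rank $m$. On either side, $V$ has codimension $k=|I|$, and $\alpha n\le k\le(1-\alpha)n$. Put $h=\lfloor(n-k)/2\rfloor$.

Suppose that $P_E$ is nonempty and that $n'$ coordinates are not identically zero on it. Then $P_E$ has at most $n'$ facets, and its dimension lies between $n'-k-1$ and $n-k$. Its number of vertices is therefore at most
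$$
2\binom{k+1+h}{k+1}\le2n\binom{k+h}k=2n\binom nk\prod_{i=h+1}^{n-k}\frac i{k+i}\le2n\binom nke^{-\alpha^2n/2}.
$$
The last inequality holds because there are at least $\alpha n/2$ factors, each at most $1-\alpha$.

Call a $k$-set *exceptional* if its symmetric difference with the support of a vertex of some $P_E$, $|E|\le\phi_0n$, has size at most $\phi_0n$. There are at most $(e/\phi_0)^{\phi_0n}$ subsets of size at most $\phi_0n$. The fraction of exceptional $k$-sets is thus at most
$$
2n\,(e/\phi_0)^{2\phi_0n}e^{-\alpha^2n/2},
$$
which is at most $e^{-n/C}$ for small $\phi_0$. The columns of $A$ are exchangeable. Hence the probability that $A$ has rank $m$ and a given $k$-set is exceptional is the same for every $k$-set. Averaging over these sets proves the lemma. ∎

### 5.3. Completion of the proof

**Step 1. Bounds on $\kappa$ and $D$.**

**Lemma 5.5.** *It holds typically that*
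$$
\sigma_m(A)\ge\frac{\sqrt\Delta}{C\Lambda},\qquad\|A\|\le\sqrt\Delta\,\big(L+|\mu|\sqrt\Delta\big),\tag{5.5}
$$
*and that both blocking constants are at most $C\Lambda^2$.*

*Proof.* Use Lemma 5.3 with $\phi=\min\{\phi_0/10,\alpha/8\}$. Applied to $A^\top$, it gives the first bound in (5.5). The second holds on $\mathcal E$.

Let $q=\lceil3\phi n\rceil\le4\phi n$. Fix a side, and let $J_0\subset J$ index the $q$ smallest components of $u_J$. By (A3), the probability that at least $q$ components of $u$ are at most $\phi$ is at most $(e\phi n/q)^q\le e^{-n/C}$. We may therefore condition on $u$ and assume that $u_j>\phi$ on $J\setminus J_0$. Put
$$
V_0=\{v\in V:\ v_{J\setminus J_0}=0\}.
$$
We establish three facts about this subspace, each of which holds typically.

*(i) Every $v\in V$ satisfies $\operatorname{dist}(v,V_0)\le C\Lambda\sqrt n\,\|v_{J\setminus J_0}\|$.*

Note that $\|A\|\le2L\sqrt{n\Delta}$. On the primal side, Lemma 5.3 applied to $A_{\Theta\cup J_0}^\top$ shows that $A_{\Theta\cup J_0}$ has a right inverse of norm at most $C\Lambda/\sqrt\Delta$. Set the coordinates of $v$ in $J\setminus J_0$ to zero, and use this right inverse to restore $Av=0$.

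On the dual side, Lemma 5.3 applied to $A_{\Theta\setminus J_0}$ gives a vector $y'$ such that $A_{\Theta\setminus J_0}^\top y'=v_{J\setminus J_0}$ and $\|y'\|\le C\Lambda\|v_{J\setminus J_0}\|/\sqrt\Delta$. Then $v-A^\top y'\in V_0$. In both cases the correction has the claimed size.

*(ii) Every nonzero $v\in V_0$ has $|v_i|>\|v\|/(C\Lambda\sqrt n)$ for all but at most $5\phi n$ indices $i\in I$.*

Since $v$ is supported on $I\cup J_0$ and $|J_0|\le4\phi n$, it suffices to find $|I|-\phi n$ such coordinates among all $n$.

On the primal side, $Av=0$. By Lemma 5.2, we may rescale so that $v\in\mathcal G$. Then (5.4) for $X=A$ gives at least $m-\phi n$ coordinates of absolute value above $\eta/\sqrt n$, while $\|v\|\le\Lambda$.

On the dual side, write $v=A^\top y$. Since $A_{\Theta\setminus J_0}^\top y=0$, we may rescale so that $y\in\mathcal G$. Then (5.4) for $X=A^\top$ gives at least $n-m-\phi n$ coordinates of $v$ of absolute value above $\eta\sqrt p$. It remains to bound $\|v\|$. We have $v=v'+t\mathbf 1$ for a scalar $t$, where $v'=(A-\mathrm EA)^\top y$ and $\|v'\|\le L\Lambda\sqrt\Delta$. Since $v$ has at least $\alpha n/2$ zero coordinates, $|t|\sqrt{\alpha n/2}\le\|v'\|$. Hence $\|v\|\le C\Lambda\sqrt{np}$, as required.

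*(iii) Every nonzero $v\in V_0$ has more than $10\phi n$ negative coordinates.*

Suppose otherwise, and let $E$ be the set of negative coordinates of $v$. Then $v/\|v\|_1$ is a convex combination of vertices of $P_E$. All these vertices lie in one orthant, so any vertex $v'$ with positive weight is supported inside $\operatorname{supp}(v)$. Thus $v'\in V_0$, and (ii) gives $|\operatorname{supp}(v')\,\triangle\,I|\le9\phi n$. This is the event excluded by Lemma 5.4.

We now combine the three facts. Among the negative coordinates in (iii), at most $4\phi n$ lie in $J_0$, and at most $5\phi n$ are exceptions in (ii). At least $\phi n$ remain. Therefore
$$
\|v^0\|\le\frac{C\Lambda}{\sqrt n}\sum_{i\in I}(v_i^0)^-\qquad(v^0\in V_0).
$$
For $v\in V$, apply this to the nearest point $v^0\in V_0$. We obtain
$$
\|v\|\le C\Lambda\Big(\frac1{\sqrt n}\sum_{i\in I}v_i^-+\operatorname{dist}(v,V_0)\Big).
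$$
Finally, (i) and the bound $u_j>\phi$ on $J\setminus J_0$ give (3.2) with $D=C\Lambda^2$. ∎

**Step 2. Tail bound for $F$.**

**Lemma 5.6.** *There is a constant $C_2$ such that, for $t\in(0,1]$,*
$$
\Pr\big[\mathcal E\text{ and }F>C_2\Lambda^2n/t\big]\le C\big(t+\Delta^{-1/2}\big).
$$

*Proof.* For each $i\le m$, choose a nonzero vector $y_i$ orthogonal to all columns of $B$ other than the $i$th column $B_i$. Choose it as a function of those other columns, and scale it into $\mathcal G$ if it is regular. By Lemma 5.2, typically all $y_i$ lie in $\mathcal G$.

Call $i$ *weak* if $y_i\in\mathcal G$ and $|y_i^\top B_i|\le t\sqrt p$. Since $B_i$ is independent of $y_i$, (5.3) applies. By Markov's inequality, there are at most $k_{j_*}$ weak indices, except with probability $C(t+\Delta^{-1/2})$.

Assume these two properties and the conclusion of Lemma 5.2 for $B$. Any $x\in\mathbb R^m$ either satisfies $\|x\|\le\Lambda\|Bx\|/\sqrt\Delta$ or is regular. If it is regular, then $\|x\|\le\Lambda\operatorname{tail}_{k_{j_*}}(x)$, and this tail is at most the norm of $x$ on the indices that are not weak. Since $y_i^\top Bx=x_i\,y_i^\top B_i$, in both cases
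$$
\|x\|^2\le\Lambda^2\Big(\frac{\|Bx\|^2}\Delta+\frac1{t^2p}\sum_{i=1}^m(y_i^\top Bx)^2\Big).
$$
In particular $B$ is invertible. Summing over the columns $x$ of $B^{-1}$ and using $\|y_i\|\le\Lambda$ gives $\Delta\|B^{-1}\|_F^2\le2\Lambda^4n^2/t^2$.

Let $U$ be the $m\times(n-m)$ matrix with all entries $1/m$. Then $(\mathrm EB)U=\mathrm EN$ and $\|U\|_F\le C$. On $\mathcal E$ it follows that $\|N-BU\|\le C\sqrt\Delta$. Thus
$$
\|B^{-1}N\|_F\le\|U\|_F+\|B^{-1}\|_F\|N-BU\|\le C\Lambda^2n/t .
$$
The exceptional probability $e^{-\Delta/C}$ is absorbed into $C\Delta^{-1/2}$. ∎

**Step 3. Combining the estimates.**

*Proof of Theorem 3.1.* Let $W$ be the larger of its two values on the two sides. Put
$$
\xi_1=\frac F{C_2\Lambda^2n},\qquad\xi_2=1+\frac W{\sqrt nF},
$$
with $\xi_2=1$ if $B$ is singular. Lemma 4.2 gives $\Pr[\xi_2>y\mid A]\le13/y$ for all $y>0$. For $y\ge13$, Lemma 5.6 then yields
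$$
\Pr[\mathcal E,\ \xi_1\xi_2>y]\le\frac{13}y\int_0^{y/13}\Pr[\mathcal E,\ \xi_1>x]\,dx\le\frac{C\ln y}y+\frac C{\sqrt\Delta}.
$$
Choose $y=C\ln(e/\delta)/\delta$ so that the first term is at most $\delta/4$.

Apply Lemma 4.3 on each side, conditionally on $A$ and $u_J$, with failure probability $\delta/4$. By (A3),
$$
\Pr\big[\min_iu_i<\delta/(4n)\big]\le\delta/4,\qquad\Pr\big[\|u\|>2L\sqrt n\big]\le2^ne^{-4n}.
$$
Now use Lemma 5.5 and a union bound. With probability at least $1-\delta-C/\sqrt\Delta-\pi$, the hypotheses of Lemma 3.4 hold with
$$
K=C\Lambda^8\,\frac{n\ln^2(e/\delta)}\delta,\qquad\kappa\le C\Lambda\big(1+|\mu|\sqrt\Delta\big),\qquad\Gamma\le C\ln\frac n{\delta\varepsilon}.
$$
We have $\Lambda\le n^{C/\ln\omega}$. Constant factors can be absorbed into this expression, because $n^{1/\ln\omega}\ge e$. Lemma 3.4 gives both assertions. ∎

## Appendix A. Proof of Lemma 3.4

Put $\|z\|_M^2=\|z\|_\lambda^2+2\tau y^\top Ax$. This lies between $\frac12\|z\|_\lambda^2$ and $\frac32\|z\|_\lambda^2$. In this scaling, the standard inequality for a PDHG step $z\mapsto z'$ [3, 5] reads
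$$
\mathcal L(x',\hat y)-\mathcal L(\hat x,y')\le\kappa\big(\|z-\hat z\|_M^2-\|z'-\hat z\|_M^2\big)\qquad(\hat z\in Z).
$$
Let $z^\star=(x^\star,y^\star)$ and $R_\ell=\|z^{\ell,0}-z^\star\|_M$. Taking $\hat z=z^\star$ shows that all iterates and averages from loop $\ell$ onward lie within $R_\ell$ of $z^\star$ in this norm. Summing the inequality over a loop gives
$$
\rho_{\ell,k}\le C\kappa\|\bar z^{\ell,k}-z^{\ell,0}\|_\lambda/k\le C\kappa R_\ell/k.\tag{A.1}
$$
By the choice of $c$, we have $\lambda\|y^\star\|\le\|A^\top y^\star\|\le\|s^\star\|$. Hence $R_0\le C\sqrt n$.

**An error bound.** Let $z\in Z$ and $r>0$. Put $\rho=\rho(z;r)$, $s=c-A^\top y$ and $R=\max\{r,\|z-z^\star\|_\lambda\}$, and suppose that $R\le C\sqrt n$. We have
$$
\mathcal L(x,\hat y)-\mathcal L(\hat x,y)=s^\top(x-\hat x)+(b-Ax)^\top(\hat y-y).
$$
Varying only $\hat y$ gives $\|Ax-b\|\le\lambda\rho$. Varying only $\hat x$ and dualizing the constraint $\hat x\ge0$ gives a vector $s'\ge0$ with
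$$
x^\top s'+r\|s-s'\|\le r\rho .
$$
The vectors $v=x-x^\star$ and $w=s'-s^\star$ are admissible for the primal and dual sides, respectively. Each is within distance $\rho$ of its subspace. Moreover,
$$
\operatorname{gap}(v)+\operatorname{gap}(w)=x^\top s'-v^\top(s'-s)+(Ax-b)^\top(y-y^\star)\le3\rho R.
$$

Admissibility is preserved when a vector is scaled down. Scaling to norm $\sqrt n$ when necessary, we deduce from (3.1) that every admissible vector satisfies
$$
\|v\|\le K\operatorname{dist}(v,V)+\sqrt{K\operatorname{gap}(v)}+K\operatorname{gap}(v)/\sqrt n .
$$
Apply this to $v$ and $w$, and use $\lambda\|y-y^\star\|\le\|w\|+\rho$. The result is $\|z-z^\star\|_\lambda\le CK\rho+C\sqrt{K\rho R}$. If $K\rho\le R$, this gives $\|z-z^\star\|_\lambda^2\le CK\rho R$. If $K\rho>R$, the same bound is immediate. It extends to $r=0$ by taking limits. At the restart points it becomes
$$
R_{\ell+1}^2\le CK\rho_{\ell+1}R_\ell.\tag{A.2}
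$$

**The target distance.** Let $R_*=(\varepsilon\wedge\min_iu_i)/(5\kappa)$. Once $R_\ell\le R_*$, all subsequent points satisfy
$$
\|x-x^\star\|\le\sqrt2R_*,\qquad\|s-s^\star\|\le\sqrt2\kappa R_*.
$$
These points have error at most $\varepsilon$. They also satisfy $x_\Theta>0$ and $x_j-\tau s_j<0$ for $j\in\bar\Theta$. Hence $T(\varepsilon)\le t_\ell+1$.

It remains to count the steps in the loops $\ell\ge1$ with $R_\ell>R_*$. For these loops, $\rho_\ell>0$ by (A.2). Note that $\ln(R_0/R_*)\le C\Gamma$.

**Rule F.** The first iterate is $x^1=\tau(-c)^+$, $y^1=\sigma A(x^\star-2x^1)$. Since $-c\le-A^\top y^\star$,
$$
\|x^1\|\le\tfrac12\lambda\|y^\star\|,\qquad\lambda\|y^1\|\le\tfrac12\|x^\star\|+\|x^1-x^\star\|.
$$
The triangle inequality gives
$$
\|x^\star\|+\lambda\|y^\star\|\le4\|x^1-x^\star\|+2\lambda\|y^1-y^\star\|,
$$
so $R_0\le CR_1$.

Put $Q_\ell=R_\ell/\bar\rho_\ell$. By (A.2) and the definition of $\bar\rho_\ell$,
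$$
Q_1\le CK,\qquad Q_{\ell+1}^2\le CKQ_\ell/\beta_0.
$$
By induction, $Q_\ell\le CK$ for all $\ell$. Inequality (A.1) then bounds the length of every loop by $C\kappa K$. Also $\bar\rho_{\ell+1}\le\bar\rho_\ell/e$ and $\bar\rho_1\le C\kappa R_0$. Thus $R_\ell\le C\kappa KR_0e^{-\ell}$, and $C\Gamma$ loops suffice.

**Rule L.** Let $k_\ell$ be the length of loop $\ell$. By (A.1) and (A.2), there is $H_0=C\kappa K$ such that
$$
k_\ell\le\min\Big\{t_\ell,\ H_0\frac{R_{\ell-1}}{R_\ell}\Big\},\qquad R_{\ell+1}^2\le\frac{H_0R_\ell^2}{k_\ell}.\tag{A.3}
$$

We first count the loops. A loop with $k_\ell=t_\ell$ doubles the total number of steps. If $t_\ell\ge4H_0$, it also at least halves $R_\ell$. There are therefore at most $C\Gamma$ such loops. Every other loop divides $\rho_\ell$ by at least $e$, while
$$
R_*^2/(CKR_0)\le\rho_\ell\le C\kappa R_0.
$$
So at most $C\Gamma$ of the other loops can occur consecutively. In total there are at most $C\Gamma^2$ loops.

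At most $C\sqrt\Gamma$ loops have $R_{\ell-1}/R_\ell>e^{\sqrt\Gamma}$. By (A.3), each of these at most doubles the total number of steps. Every remaining loop adds at most $H_0e^{\sqrt\Gamma}$ steps. The total is at most
$$
2^{C\sqrt\Gamma}\big(1+C\Gamma^2H_0e^{\sqrt\Gamma}\big)\le\kappa Ke^{C\sqrt\Gamma}.\qquad∎
$$

## Appendix B. Proof of Corollary 3.2

Decreasing $\alpha$ and increasing $L$ preserve (A1) and (A3), so we may adjust both to the law of $\xi$.

**Part 1.** Take $p=1$ and $\mu=0$. Condition (A2) holds for small $\alpha$, since $\xi$ is not constant. By the theorem of Yin, Bai and Krishnaiah [24], an $n\times n$ matrix with these entries has norm $(2+o(1))\sqrt n$ with probability tending to one. Thus $\pi=o(1)$ for $L\ge3$. Since $n^{C/\ln\omega}$ is bounded, Theorem 3.1 gives the claim.

If $\xi$ is sub-Gaussian, then $\pi\le e^{-6n}$ for large $L$ [21, Lemma 4.3]. The term $C/\sqrt\Delta$ in our proof arises only from Lemma 5.6, and it can be improved here. By [21, Lemma 5.1], with probability at least $1-t-me^{-m/C}$, the $k$th smallest singular value of $B$ is at least $tk/(C\sqrt m)$ for every $k$. Then $\|B^{-1}\|_F\le C\sqrt m/t$, and so $F\le Cn/t$ on $\mathcal E$. Lemma 5.6, and hence Theorem 3.1, holds with $e^{-n/C}$ in place of $\Delta^{-1/2}$.

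**Part 2.** If $|t|>\alpha$, then $\Pr[|\chi\xi-t|>\alpha]\ge1-p\ge1/2$. If $|t|\le\alpha$, this probability is at least $p\Pr[|\xi|>2\alpha]$. So (A2) holds for small $\alpha$, with $\mu=\mathrm E\xi$.

Basak and Rudelson [4, Theorem 1.7] prove the following. If $np\ge C\ln n$, an $n\times n$ matrix of this form with centered sub-Gaussian weights has norm at most $C\sqrt{np}$, except with probability $e^{-np/C}$.

To allow a mean, let $A'$ be an independent copy of $A$. The law of $A-A'$ is unchanged when its entries are multiplied by independent uniform signs. Applying the cited bound to the signed versions of $A$ and $A'$ gives
$$
\Pr\big[\|A-A'\|>C\sqrt{np}\big]\le2e^{-np/C}.
$$
Given $A$, choose unit vectors $x,y$ with $y^\top(A-\mathrm EA)x=\|A-\mathrm EA\|$. The variable $y^\top(A'-\mathrm EA')x$ has variance at most $\mathrm E\xi^2$. By Chebyshev's inequality, $\|A-A'\|\ge\|A-\mathrm EA\|-C$ with conditional probability at least $1/2$. Hence $\pi\le4e^{-np/C}$ for large $L$. Now apply Theorem 3.1 with $\delta=1/\ln n$.

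**Part 3.** With probability $1-o(1)$, the matrix has at most $2n^2p\le n^{1+o(1)}$ nonzero entries. The work per step, including the restart test, and the storage are linear in this number plus $n$.

Finally, the statements for Rule L follow because $\exp\big(C\sqrt{\ln(n/(\delta\varepsilon))}\big)=n^{o(1)}$ when $\delta,\varepsilon\ge n^{-O(1)}$. ∎
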